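# Resolvability on Finite Constellations: Exact Asymptotics for the Gaussian Channel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how many amplitude levels a codebook needs in order to simulate an i.i.d. Gaussian output over the real AWGN channel at a fixed signal-to-noise ratio $S$. Put $\kappa=\sqrt{1+2S}$ and
$$\varepsilon_m^2=\frac{2\sqrt{\pi\kappa m}}{\kappa+1}\left(\frac{\kappa-1}{\kappa+1}\right)^{2m}.$$
At every rate above $\frac12\log(1+S)$, the least variational distance attainable with block length $n$ and $m$ levels per channel use is $2\Phi(\sqrt n\,\varepsilon_m/2)-1+o(1)$ as $n\to\infty$. We also prove that the best input with $m$ points and power at most $S$ misses the capacity by $(1+o(1))\,\varepsilon_m^2/2$ nats as $m\to\infty$. This gives the exponent, the polynomial factor and the leading constant in the constellation problem of Wu and Verdú. The points of optimal constellations asymptotically follow a semicircle law that is narrower than that of Gauss quadrature.

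## I. Introduction

A resolvability codebook makes the output of a channel nearly indistinguishable from a prescribed random sequence. This yields strong secrecy against a wiretapper [3]. It also yields stealth when the prescribed sequence is what the wiretapper expects to observe anyway [9]. In wireless communication, the basic case is an additive white Gaussian noise (AWGN) channel with a Gaussian target. We study this case under the variational distance.

The approximation of output statistics goes back to Wyner [18] and to Han and Verdú [7]. Nonasymptotic bounds appear in [4], [8], and a strong converse and second-order results for finite alphabets in [16]. Doubly exponential bounds on the probability of a bad random codebook are given in [5], [13]. Frey, Bjelaković and Stańczak [6] prove such a bound on continuous alphabets, together with a converse for compact input alphabets under a continuity assumption. For a Gaussian target, their codewords have Gaussian entries, which no digital transmitter can produce. Their converse shows that no fixed finite constellation can replace these entries, whatever the rate, since no finitely supported input has a Gaussian output. The constellation must therefore grow with the block length, and the question is how fast.

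The corresponding question for channel coding was studied by Wu and Verdú [17]. Let $C$ be the AWGN capacity and $C_m$ the capacity with at most $m$ input points. Using Gauss quadrature, they showed that $C-C_m=O\big((S/(1+S))^{2m}\big)$. Ma, Wu and Yang [14] corrected the converse in [17] and obtained bounds for approximation by finite Gaussian mixtures whose exponents agree up to constant factors. These bounds have since been applied to the amplitude-constrained channel [2]. As far as we know, the exponent of $C-C_m$ has not been determined for any $S$.

*We find $C-C_m$ up to a factor $1+o(1)$ for every fixed $S>0$, and with it the limiting tradeoff between constellation size, block length and variational distance.* The exponent comes from Mehler's formula, applied with a particular scaling of the input. Rescaled Gauss–Hermite rules, with other scale factors, were used for numerical integration in [12]. Our rescaled rule is asymptotically within a factor $4/\pi$ of the optimal $\chi^2$-divergence. We remove this factor by changing finitely many entries of its Jacobi matrix, using Bernstein–Szegő polynomials [15].

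Like the converse in [14], ours starts from the low rank of a moment matrix. We obtain the sharp constant by passing to a limiting Hankel equation, of the kind found in the theory of Adamjan, Arov and Krein [1], and comparing geometric means on two circles.

## II. Preliminaries

Logarithms are natural. The number $S>0$ is fixed, and all implied constants may depend on it. We write $\gamma$, $\varphi$ and $\Phi$ for the standard normal law, density and distribution function. The *channel* is $K(x,\cdot)=\mathcal N(x,1)$. The *target* is $Q_Y=\mathcal N(0,1+S)$, with density $q$ and $n$-fold product $Q_{Y^n}$. It is induced by the input $\mathcal N(0,S)$, whose density we call $\mu$. Put $C=\frac12\log(1+S)$.

A *codebook* $\mathcal C$ of block length $n$ and rate $R$ is a list of $M=\lceil e^{nR}\rceil$ words in $\mathbb R^n$. Sending a uniformly chosen word produces the output law $P_{Y^n|\mathcal C}$. The codebook has *at most $m$ levels* if in each coordinate its words take at most $m$ values. These values may depend on the coordinate, and no power constraint is imposed. The *variational distance* of two laws is $\|P-P'\|_{\rm TV}=\sup_A(P(A)-P'(A))$.

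Let $\mathcal P_m$ be the set of probability measures on $\mathbb R$ with at most $m$ atoms. For a finitely supported measure $P$, not necessarily normalized, put
$$p(y)=\int\varphi(y-x)P(dx),\qquad r_P=\frac pq-1 .$$
The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(Q_Y)$. For $P\in\mathcal P_m$ we have $\chi^2(PK\|Q_Y)=\|r_P\|^2$ and
$$C-I(X;Y)=D(PK\|Q_Y)+\frac{S-\mathbb EX^2}{2(1+S)} .\tag{1}$$
The supremum of $I(X;Y)$ over $P\in\mathcal P_m$ with $\mathbb EX^2\le S$ is $C_m$.

We use the constants
$$\kappa=\sqrt{1+2S},\qquad t=e^{-\lambda}=\sqrt{\frac{\kappa-1}{\kappa+1}},\qquad \alpha=\sqrt{\frac{1+S}{\kappa S}},\qquad \beta=\sqrt{\frac{\kappa}{2(1+S)}} .$$
Thus $\coth\lambda=\kappa$ and $\sinh\lambda=1/\sqrt{2S}$, and the sequence in the abstract is
$$\varepsilon_m^2=\sqrt{\pi m(1-t^4)}\;t^{4m}.\tag{2}$$

Two Hermite systems are needed. The first consists of the orthonormal polynomials $e_a$ of $\gamma$, which satisfy
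$$\xi e_a=\sqrt{a+1}\,e_{a+1}+\sqrt a\,e_{a-1},\qquad e_a'=\sqrt a\,e_{a-1}.\tag{3}$$
For the second, define $H_k$ by $\sum_kH_k(\xi)z^k/k!=e^{2\xi z-z^2}$, and put
$$U_k=\frac{H_k}{2^k\,\Gamma(k/2+1)},\qquad \omega_k=\frac{2^k\,\Gamma(k/2+1)^2}{k!},\qquad u_k=(4\pi)^{1/4}\sqrt{\omega_k}\,U_k\,\varphi .$$
We have $\omega_k\sim\sqrt{\pi k/2}$. The numbers $c_l=1/\omega_{2l}=4^{-l}\binom{2l}{l}$ are the Taylor coefficients of $(1-w)^{-1/2}$.

The $u_k$ are the usual Hermite functions. They form an orthonormal basis of $L^2(\mathbb R)$ and satisfy $|u_k|\le\pi^{-1/4}$ [11]. Mehler's formula states that, for $0<s<1$,
$$\sum_{k\ge0}s^ku_k(\xi)u_k(\xi')=\frac1{\sqrt{\pi(1-s^2)}}\exp\frac{4s\xi\xi'-(1+s^2)(\xi^2+\xi'^2)}{2(1-s^2)} .\tag{4}$$
The functions $f_k(y)=\sqrt{\beta/q(y)}\,u_k(\beta y)$ form an orthonormal basis of $L^2(Q_Y)$.

To $P=\sum_jw_j\delta_{x_j}$ we associate
$$\tau=\sum_jw_j\frac{\alpha\varphi(\alpha x_j)}{\mu(x_j)}\,\delta_{\alpha x_j},\qquad g_k=\int U_k\,d(\tau-\gamma).\tag{5}$$
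The map $P\mapsto\tau$ is a bijection of the finitely supported positive measures that preserves the number of atoms.

**Lemma 1 (Expansion of the error).** *For every finitely supported $P$ and every $k\ge0$,*
$$\langle r_P,f_k\rangle=(1-t^4)^{1/4}\,t^k\sqrt{\omega_k}\,g_k .\tag{6}$$
*For each $\lambda'\in(0,\lambda]$ there is a constant $c$ such that, for all $k$ and $y$,*
$$f_k(y)^2\le c\exp\left(2\lambda'k+\frac{y^2}{2(1+S)}\Big(1-\frac{\tanh\lambda'}{\tanh\lambda}\Big)\right).\tag{7}$$

*Proof.* For (7), take $s=e^{-2\lambda'}$ and $\xi=\xi'=\beta y$ in (4), and keep one term of the sum. The choice $\lambda'=\lambda$ shows that each $f_k$ is bounded.

Next, $\mu(x)\varphi(y-x)/\sqrt{q(y)}$ is a constant multiple of
$$\exp\left(-\frac{1+S}{2S}x^2-\frac{1+2S}{4(1+S)}y^2+xy\right).$$
So is the right side of (4) at $(s,\xi,\xi')=(t,\alpha x,\beta y)$, because $(1+t^2)/(1-t^2)=\kappa$ and $2t/(1-t^2)=\sqrt{2S}$. Integrating against $u_k(\beta y)$ gives
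$$\int f_k(y)\varphi(y-x)\,dy=B\,t^k\sqrt{\omega_k}\,U_k(\alpha x)\frac{\alpha\varphi(\alpha x)}{\mu(x)},$$
with $B>0$ independent of $k$ and $x$. Integration with respect to $P$ and to $\mu(x)\,dx$ yields (6), with $B$ as the prefactor.

To find $B$, note that the generating function of the $H_k$ gives $\int U_{2l}\,d\gamma=c_l$ and $\int U_{2l+1}\,d\gamma=0$. Parseval's identity for the constant function now reads $1=B^2\sum_lc_lt^{4l}=B^2(1-t^4)^{-1/2}$. ∎

**Lemma 2 (Products of Hermite polynomials).** *For all $a,b\ge0$, we have $e_ae_b=\sum_{k+2l=a+b}\Lambda_{ab}^kU_k$, where*
$$\Lambda_{ab}^k=\frac{\sqrt{a!\,b!}}{\Gamma(\frac{a+b}2+1)}\;c_l\;\mathbb E\cos\big((a-b)\Theta\big)\tag{8}$$
*and $\Theta$ has density proportional to $\cos^k\theta\,\sin^{2l}\theta$ on $(-\pi/2,\pi/2)$. Moreover, $|\Lambda_{ab}^k|\le\sqrt{2\omega_k}$.*

*Proof.* The generating function of the $e_a/\sqrt{a!}$ is $e^{z\xi-z^2/2}$, and
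$$e^{z\xi-z^2/2}\,e^{w\xi-w^2/2}=e^{(z+w)\xi-(z+w)^2/4}\,e^{-(z-w)^2/4}.$$
Take the homogeneous part of degree $a+b$, substitute $z=e^{i\theta}$ and $w=e^{-i\theta}$, and extract the frequency $a-b$. This gives
$$\frac{e_ae_b}{\sqrt{a!\,b!}}=\sum_{k+2l=a+b}\frac{H_k}{\pi\,k!\,l!}\int_{-\pi/2}^{\pi/2}\cos^k\theta\,\sin^{2l}\theta\,\cos((a-b)\theta)\,d\theta .$$
The beta integral and the duplication formula turn this into (8). By orthonormality of the $u_k$, we also have $\Lambda_{ab}^k=(4\pi)^{1/4}\sqrt{\omega_k}\int e_ae_bu_k\,d\gamma$. The bound follows from $|u_k|\le\pi^{-1/4}$ and the Cauchy–Schwarz inequality. ∎

## III. Resolvability Region

Let $\Delta(n,m,R)$ be the infimum of $\|P_{Y^n|\mathcal C}-Q_{Y^n}\|_{\rm TV}$ over all codebooks of block length $n$ and rate $R$ with at most $m$ levels.

**Theorem 1.** *If $R>C$, then*
$$\lim_{n\to\infty}\ \sup_{m\ge1}\ \Big|\Delta(n,m,R)-\big(2\Phi(\sqrt n\,\varepsilon_m/2)-1\big)\Big|=0 .$$
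*If $R<C$, then $\Delta(n,m,R)\to1$ uniformly in $m$.*

At rates above $C$, the target can therefore be simulated with $m_n$ levels and vanishing error if and only if $n\sqrt{m_n}\,t^{4m_n}\to0$. For a fixed tolerance $\delta\in(0,1)$, solving for $m$ shows that the least number of levels with $\Delta\le\delta$ is
$$\left\lceil\frac1{4\lambda}\log\frac{n\sqrt{\pi(1-t^4)(\log n)/\lambda}}{8\,\big(\Phi^{-1}(\frac{1+\delta}2)\big)^2}+o(1)\right\rceil=\frac{\log n+\frac12\log\log n}{4\operatorname{arsinh}(1/\sqrt{2S})}+O(1).$$

The single-letter counterpart of Theorem 1 is as follows.

**Theorem 2.** *(a) As $m\to\infty$,*
$$C-C_m\ \sim\ \inf_{P\in\mathcal P_m}D(PK\|Q_Y)\ \sim\ \frac12\inf_{P\in\mathcal P_m}\chi^2(PK\|Q_Y)\ \sim\ \frac{\sqrt{\pi\kappa m}}{\kappa+1}\left(\frac{\kappa-1}{\kappa+1}\right)^{2m}.$$

*(b) Suppose that $P_m\in\mathcal P_m$ and $D(P_mK\|Q_Y)=O(\varepsilon_m^2)$ along a sequence $m\to\infty$. Then the uniform distribution on the points $\alpha x/\sqrt m$, where $x$ runs through the atoms of $P_m$, converges weakly to the semicircle law on $[-2,2]$.*

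By (1), part (b) applies to all inputs of power at most $S$ whose gap to capacity has the optimal order. Their points follow a semicircle of radius $2\sqrt m/\alpha$. The Gauss quadrature constellation has the larger radius $2\sqrt{Sm}$, and equally spaced points cannot have a semicircle limit. Both families therefore miss the optimal gap by a factor that tends to infinity, however their probabilities are chosen.

For $R>C$, it suffices to prove Theorem 1 along sequences with $\sqrt n\,\varepsilon_{m_n}\to\nu\in[0,\infty]$. The case $0<\nu<\infty$ is given by Theorem 4 in Section IV and Theorem 5(a) in Section V, both of which apply along subsequences.

For the two endpoints, fix $b>0$ and let $m'_n$ be the largest $m$ with $\sqrt n\,\varepsilon_m\ge b$. Since $\varepsilon_{m+1}/\varepsilon_m\to t^2$, the limit points of $\sqrt n\,\varepsilon_{m'_n}$ lie in $[b,b/t^2]$. For large $n$ we have $m_n\ge m_n'$ if $\nu=0$, and $m_n\le m_n'$ if $\nu=\infty$. As $\Delta$ is nonincreasing in $m$, the endpoints follow by letting $b\to0$ or $b\to\infty$.

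The case $R<C$ is Theorem 5(b). Theorem 2 is proved at the end of Section V.

## IV. Direct Results

We first construct the input distributions and then draw codebooks from them.

**Theorem 3.** *For all large $m$ there is $P_m\in\mathcal P_m$ with second moment exactly $S$, such that $\limsup_m\|r_{P_m}\|/\varepsilon_m\le1$.*

**Theorem 4.** *Let $R>C$ and $\sqrt n\,\varepsilon_{m_n}\to\nu\in(0,\infty)$. Draw all entries of a rate-$R$ codebook independently from the distribution $P_{m_n}$ of Theorem 3. For every $\zeta>0$ and all large $n$,*
$$\Pr\Big(\|P_{Y^n|\mathcal C}-Q_{Y^n}\|_{\rm TV}>2\Phi(\nu/2)-1+\zeta\Big)\le\exp(-\zeta^2e^{nR}).$$

By Lemma 1, we need a measure $\tau$ with $m$ atoms whose coefficients $g_k$ vanish until $k$ is close to $2m$ and are under control from there on. The next lemma supplies a family of such measures. The notation $[w^j]$ refers to Laurent coefficients in the punctured unit disc.

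**Lemma 3 (Modified Gauss rules).** *Let $F$ be a real polynomial of degree $d$ with no zero in the closed unit disc. For large $m$ there are symmetric probability measures $\tau_m$ with $m$ atoms such that the numbers $h_a=\int e_a^2\,d\tau_m-1$ satisfy:*

1. *$h_a=0$ for $a<m-2d$.*
2. *$h_{m+j}\to-[w^j]\,F(1/w)/F(w)$ for every fixed $j\in\mathbb Z$.*
3. *For every $\varrho>1$, $h_{m+j}=O(\varrho^j)$ uniformly in $j\ge-2d$ and in large $m$.*

*For $F=1$, the measure $\tau_m$ is the Gauss quadrature rule of $\gamma$.*

*Proof.* Multiply $F$ by a constant so that $F(0)>0$ and
$$d\sigma=\frac2\pi\,\frac{\sin^2\theta}{|F(e^{2i\theta})|^2}\,d\theta,\qquad 0<\theta<\pi,$$
is a probability measure. In the variable $x=2\cos\theta$ it is symmetric and has support $[-2,2]$. For $j\in\mathbb Z$ define the polynomial
$$E_j(2\cos\theta)=\frac{\operatorname{Im}\big(e^{i(j+1)\theta}F(e^{-2i\theta})\big)}{\sin\theta}.$$
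Then $xE_j=E_{j+1}+E_{j-1}$ for all $j$.

For $j\ge2d$, the polynomial $E_j$ has degree $j$ and leading coefficient $F(0)$, and it is the $j$th orthonormal polynomial of $\sigma$ [15, Section 2.6]. Indeed, its inner product with $\sin((l+1)\theta)/\sin\theta$ is
$$\frac2\pi\int_0^\pi\operatorname{Im}\frac{e^{i(j+1)\theta}}{F(e^{2i\theta})}\,\sin((l+1)\theta)\,d\theta ,$$
which equals $0$ for $0\le l<j$ and $1/F(0)$ for $l=j$.

Let $J$ be the Jacobi matrix of $\sigma$, acting on the unit vectors $\delta_0,\delta_1,\dots$. It has norm $2$ and zero diagonal. Its entry $\rho_j>0$ between positions $j-1$ and $j$ equals $1$ for $j>2d$.

Let $J_m$ be the symmetric tridiagonal matrix on positions $0,\dots,m-1$ with zero diagonal and entry $\rho_j\sqrt{m-j}$ between $j-1$ and $j$. Define $\tau_m$ as its spectral measure at $\delta_{m-1}$. This measure is symmetric and has $m$ atoms. Comparing nonnegative entries gives $\|J_m\|\le\sqrt m\,\|J\|$, so the atoms lie in $[-2\sqrt m,2\sqrt m]$. For $F=1$, the matrix $J_m$ is the truncated Jacobi matrix of $\gamma$ in reverse order, which gives the Gauss rule.

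Put $\psi_a=e_a(J_m)\delta_{m-1}$, so that $h_a=|\psi_a|^2-1$. By (3),
$$\sqrt{a+1}\,\psi_{a+1}=J_m\psi_a-\sqrt a\,\psi_{a-1}.\tag{9}$$
Induction gives $\psi_a=\delta_{m-1-a}$ for $a<m-2d$. This proves the first claim.

For fixed $j$, the vector $\psi_{m+j}$ arises from two of these unit vectors by a fixed number of steps of (9), and its support lies in a fixed finite set. Since $J_m/\sqrt m\to J$ entrywise, it converges to a vector $\psi_j^\infty$. The limits satisfy $\psi^\infty_{j+1}=J\psi^\infty_j-\psi^\infty_{j-1}$, and $\psi_j^\infty=\delta_{-j-1}$ for $j<-2d$. In the spectral representation of $J$, the vector $\psi_j^\infty$ is therefore $E_{-j-1}$ for every $j$. Consequently
$$|\psi_j^\infty|^2=\int E_{-j-1}^2\,d\sigma=1-\frac1\pi\int_0^\pi\operatorname{Re}\left(e^{-2ij\theta}\frac{F(e^{-2i\theta})}{F(e^{2i\theta})}\right)d\theta ,$$
which is the second claim.

For the third, write (3) as a recursion for $(e_{a+1}(\xi),e_a(\xi))$ with the matrices
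$$\begin{pmatrix}\xi/\sqrt{a+1}&-\sqrt{a/(a+1)}\\1&0\end{pmatrix}.$$
Fix $L$. Uniformly in $|\xi|\le2\sqrt m$ and $a\ge m-2d-1$, a product of $L$ consecutive matrices is within $o(1)$ of $\left(\begin{smallmatrix}x&-1\\1&0\end{smallmatrix}\right)^L$ for some $x=2\cos\theta\in[-2,2]$. The entries of this power have the form $\pm\sin(l\theta)/\sin\theta$ with $0\le l\le L+1$. The product thus has norm at most $2L+3$ for large $m$. Choosing $L$ with $(2L+3)^2\le\varrho^L$ gives
$$e_{m+j}(\xi)^2\le O(\varrho^j)\big(e_{m-2d-1}(\xi)^2+e_{m-2d-2}(\xi)^2\big)$$
on the support of $\tau_m$. By the first claim, the sum in parentheses has $\tau_m$-integral $2$. ∎

*Proof of Theorem 3.* Fix $F$ as in Lemma 3, and let $P$ correspond to $\tau_m$ under (5). By symmetry, $g_k=0$ for odd $k$. Lemma 2 with $a=b$ gives $h_a=\sum_lc_lg_{2a-2l}$, that is,
$$\sum_ag_{2a}w^a=(1-w)^{1/2}\sum_ah_aw^a .$$
The coefficients of $(1-w)^{1/2}$ are absolutely summable. Hence $g_k=0$ for $k<2m-4d$, we have $g_{2m+2j}=O(\varrho^j)$, and
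$$g_{2m+2j}\to-[w^j]\,(1-w)^{1/2}F(1/w)/F(w).$$
Also, $\omega_{2m+2j}/\sqrt{\pi m}$ is $O(1+|j|)$ and tends to $1$ for fixed $j$. Take $\varrho<t^{-2}$. Then (6), dominated convergence and Parseval's identity give
$$\frac{\|r_P\|^2}{\varepsilon_m^2}\to\frac1{2\pi}\int_0^{2\pi}|1-w|\left|\frac{F(1/w)}{F(w)}\right|^2d\theta,\qquad w=t^2e^{i\theta}.\tag{10}$$

Next we correct the mass and the second moment of $P$. Since $r_P$ is orthogonal to $f_k$ for $k<2m-4d$, its inner product with any fixed element of $L^2(Q_Y)$ is $o(\varepsilon_m)$. Applying this to $1$ and to $y^2-1-S$ yields
$$P(\mathbb R)=1+o(\varepsilon_m),\qquad\int(x^2-S)\,dP=o(\varepsilon_m).$$
As $p\to q$ in $L^1$, characteristic functions show that $P\to\mathcal N(0,S)$ weakly. Thus $\int[S-x^2]^+dP$ is bounded away from zero. Multiply the weights of the atoms with $x^2<S$ by
$$1+\frac{\int(x^2-S)\,dP}{\int[S-x^2]^+\,dP},$$
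and then normalize. The result lies in $\mathcal P_m$ and has second moment $S$. Every weight, and hence every value of $p$, has changed by a factor $1+o(\varepsilon_m)$, uniformly. So $r_P$ has changed by $o(\varepsilon_m)$ in norm, and (10) still holds.

It remains to choose $F$. The function
$$F_\infty(w)=\prod_{l\ge1}(1-t^{4l}w)^{-1/2}$$
is analytic and has no zeros in $|w|<t^{-4}$. On the circle $|w|=t^2$ we have $1/w=\bar w/t^4$, so
$$|F_\infty(1/w)|=|F_\infty(w/t^4)|=|1-w|^{-1/2}\,|F_\infty(w)| .$$
For $F_\infty$, the integrand in (10) is thus identically $1$. The Taylor polynomials of $F_\infty$ converge uniformly on $|w|\le t^{-2}$. Those of high degree are admissible in Lemma 3 and bring the limit in (10) arbitrarily close to $1$. Letting the degree grow slowly enough with $m$ finishes the proof. ∎

**Remark 1.** The case $F=1$ is explicit. Let $\xi_j$ and $\pi_j$ be the nodes and weights of the $m$-point Gauss rule of $\gamma$, and take
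$$x_j=\sqrt{\frac{\kappa S}{1+S}}\;\xi_j,\qquad w_j\ \propto\ \pi_j\exp\left(\Big(1-\frac\kappa{1+S}\Big)\frac{\xi_j^2}2\right).$$
By (10), this input satisfies $\chi^2/\varepsilon_m^2\to\frac1{2\pi}\int_0^{2\pi}|1-t^2e^{i\theta}|\,d\theta\le4/\pi$.

*Proof of Theorem 4.* Write $r=r_{P_m}$ with $m=m_n$, and fix $\eta\in(0,1)$. Lemma 4 below, whose proof does not use this section, gives
$$\int\min(r^2,\eta|r|)\,dQ_Y\ge(1-o(1))\,\varepsilon_m^2.$$
On $\{|r|\ge2\eta\}$ we have $r^2-\min(r^2,\eta|r|)\ge r^2/2$. Together with Theorem 3, this implies
$$\|r\|\sim\varepsilon_m,\qquad\int_{|r|\ge2\eta}r^2\,dQ_Y=o(\varepsilon_m^2).\tag{11}$$

This is Lindeberg's condition for the centered variables $r(Y_j)$ under $Q_{Y^n}$. Hence $\sum_jr(Y_j)$ converges in law to $\mathcal N(0,\nu^2)$, while $\sum_jr(Y_j)^2\to\nu^2$ and $\max_j|r(Y_j)|\to0$ in probability. It follows that $\sum_j\log(1+r(Y_j))$ converges in law to $\mathcal N(-\nu^2/2,\nu^2)$, and therefore
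$$\|(P_mK)^{\otimes n}-Q_{Y^n}\|_{\rm TV}=\mathbb E_{Q_{Y^n}}\Big[1-\prod_j(1+r(Y_j))\Big]^+\to2\Phi(\nu/2)-1 .\tag{12}$$

The one-shot soft-covering bound [4], [8] states that, for every $T>0$,
$$\mathbb E\,\|P_{Y^n|\mathcal C}-(P_mK)^{\otimes n}\|_{\rm TV}\le\Pr\Big(\sum_j\log\frac{\varphi(Y_j-X_j)}{p(Y_j)}>\log T\Big)+\frac12\sqrt{\frac TM},\tag{13}$$
where the $X_j$ are i.i.d. with law $P_m$ and the $Y_j$ are their channel outputs. The variables
$$\log\frac{\varphi(Y_j-X_j)}{q(Y_j)}=C-\frac{(Y_j-X_j)^2}2+\frac{Y_j^2}{2(1+S)}$$
have mean $C$. Their variance is bounded, because $\|r\|$ is bounded. By Markov's inequality, $\sum_j\log(q/p)(Y_j)$ exceeds $nb$ with probability at most $e^{-nb}$. With $b=(R-C)/3$ and $T=e^{n(C+2b)}$, Chebyshev's inequality now shows that (13) tends to zero.

The expected distance to $Q_{Y^n}$ thus has the limit in (12). Replacing one codeword changes this distance by at most $1/M$. As in [13], McDiarmid's inequality bounds the probability of exceeding the mean by $\zeta/\sqrt2$ by $\exp(-\zeta^2M)$. ∎

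## V. Converse Results

Theorem 5 shows that no other codebooks do better. Its first part rests on Lemma 4, a single-letter bound for the truncated divergence
$$\Psi_\eta(P)=\int\min\big(r_P^2,\ \eta|r_P|\big)\,dQ_Y,\qquad 0<\eta<1 .$$
A bound on $\chi^2$ alone would not suffice, because $\chi^2$ can be dominated by outputs too rare to appear in $n$ channel uses.

**Theorem 5.** *(a) If $\sqrt n\,\varepsilon_{m_n}\to\nu\in(0,\infty)$, then every sequence of codebooks with at most $m_n$ levels, of any size, satisfies*
$$\liminf_{n\to\infty}\|P_{Y^n|\mathcal C}-Q_{Y^n}\|_{\rm TV}\ge2\Phi(\nu/2)-1 .$$

*(b) For every sequence of codebooks of fixed rate $R<C$, this distance tends to $1$.*

**Lemma 4.** *Fix $\eta\in(0,1)$. Suppose that $P_m\in\mathcal P_m$ and $\Psi_\eta(P_m)/\varepsilon_m^2\to\ell<\infty$ along a sequence $m\to\infty$. Then $\ell\ge1$, and the conclusion of Theorem 2(b) holds. In particular, $\inf_{P\in\mathcal P_m}\Psi_\eta(P)\ge(1-o(1))\,\varepsilon_m^2$.*

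**Remark 2.** Product constellations on the complex AWGN channel are covered, since one complex channel use amounts to two real ones. We do not treat general planar constellations, nor the regime in which $S$ grows with $m$.

*Proof of Lemma 4.* We write $P=P_m$, $r=r_P$ and $\varepsilon=\varepsilon_m$. The letter $c$ denotes positive constants that may change from line to line.

*Step 1: Removal of distant atoms.* Put $r_0=r1_{|r|\le\eta}$. Then $\|r_0\|^2\le\Psi_\eta(P)$, and $\int|r-r_0|\,dQ_Y\le\Psi_\eta(P)/\eta=O(\varepsilon^2)$.

Let $y_0=\sqrt{8(1+S)\lambda m}$ and $y_1=y_0+m^{1/4}$. Since $Q_Y(|y|>y_0)\le t^{4m}$, we get $PK(|y|>y_0)=O(\varepsilon^2)$. An atom outside $[-y_0,y_0]$ sends at least half of its mass to outputs outside this interval. Hence $P(|x|>y_0)=O(\varepsilon^2)$.

Let $P'$ be the restriction of $P$ to $[-y_0,y_0]$, without normalization, and let $r'=r_{P'}$. Then
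$$\int|r'-r_0|\,dQ_Y=O(\varepsilon^2),\qquad\int_{|y|>y_1}|r'-r_0|\,dQ_Y=O(\varepsilon^2e^{-c\sqrt m}).\tag{14}$$
For the second estimate, bound the integral by $P'K(|y|>y_1)+2Q_Y(|y|>y_1)$. Then compare both terms with the tails beyond $y_0$, using $\Phi(-x-b)\le e^{-b^2/2}\Phi(-x)$ for $x,b\ge0$.

Fix an integer $L\ge0$ and let $k\le2m+2L$. By (7) with $\lambda'=\lambda$, we have $|f_k|=O(t^{-2m})$ everywhere. By (7) with $\lambda'=\lambda/2$ and the strict inequality $\tanh(\lambda/2)>\frac12\tanh\lambda$, we have $|f_k|=O(t^{-2m}e^{-cm})$ on $[-y_1,y_1]$. As $\varepsilon t^{-2m}=O(m^{1/4})$, the estimates (14) give
$$\langle r',f_k\rangle=\langle r_0,f_k\rangle+o(\varepsilon),\qquad\text{uniformly in }k\le2m+2L .\tag{15}$$

From now on, $\tau$ and $g_k$ are those associated with $P'$ by (5). By (2), (6) and (15),
$$\sqrt{\omega_k}\,|g_k|=O(m^{1/4}t^{2m-k}),\qquad k\le2m+2L .\tag{16}$$
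Pass to a subsequence along which $g_{2m+j}$ has a limit $G_j$ for every $j\in\mathbb Z$. Bessel's inequality for $r_0$, applied to finitely many indices at a time, shows that
$$\sum_{j\in\mathbb Z}t^{2j}G_j^2\le\ell .\tag{17}$$

*Step 2: The limit of the moment matrix.* Put
$$N_{ab}=\int e_ae_b\,d(\tau-\gamma)=\sum_{k+2l=a+b}\Lambda_{ab}^k\,g_k .$$
We claim that each term is $O(t^{(2m-k)/2})$, uniformly in $0\le a,b\le m+L$.

If $2m-k\ge m^{1/4}$, this follows from (16) and $|\Lambda_{ab}^k|\le\sqrt{2\omega_k}$. Otherwise, $a$ and $b$ are both $m+O(m^{1/4})$, because $a+b\ge k$. The logarithm of the first factor in (8) is then $O((a-b)^2/m)=o(1)$, so $\Lambda_{ab}^k=O(1)$. In this range, (16) gives $g_k=O(t^{2m-k})$. The claim follows.

For fixed $l$ and $a-b$, the variable $\Theta$ in (8) tends to $0$ in probability as $k\to\infty$, so $\Lambda_{ab}^k\to c_l$. Summation and dominated convergence give
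$$N_{ab}=O\big(t^{(2m-a-b)/2}\big)\quad(a,b\le m+L),\qquad N_{m+i,m+j}\to A_{i+j}\quad(i,j\in\mathbb Z\text{ fixed}),\tag{18}$$
where $A_j=\sum_{l\ge0}c_lG_{j-2l}$.

*Step 3: Use of the number of atoms.* Let $\Pi$ be a real polynomial whose zeros are simple and are exactly the points $\alpha x$, with $x$ an atom of $P$. Its degree is at most $m$, so after scaling we can write
$$\Pi=\sum_{b=0}^mv_b\,e_{m-b},\qquad\sum_bv_b^2=1 .$$
Put $v_b=0$ for all other integers $b$. Since $\Pi$ vanishes on the support of $\tau$,
$$\sum_{b=0}^mN_{m-i,m-b}\,v_b=\int e_{m-i}\,\Pi\,d(\tau-\gamma)=-v_i\qquad\text{for all integers }i\le m .$$
By (18) with $L=0$, this forces $v_i=O(t^{i/2})$ uniformly in $i\ge0$. Along a further subsequence, $(v_b)$ therefore converges in $\ell^2$ to a unit vector $(V_b)$, which is supported on $b\ge0$. Using (18) once more, we obtain
$$\sum_{b\ge0}A_{-i-b}V_b=-V_i\qquad\text{for all }i\in\mathbb Z .\tag{19}$$

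*Step 4: Comparison of geometric means.* By (17), the series $G(z)=\sum_jG_jz^j$ converges in $L^2$ on the circle $|z|=t$. On this circle, $A(z)=(1-z^2)^{-1/2}G(z)$ is in $L^2$ and has coefficients $A_j$, while $V(z)=\sum_bV_bz^b$ is bounded. Equation (19) identifies all coefficients of the product $AV$. It shows that $\sum_bV_b^2t^{-2b}<\infty$ and that
$$(1-z^2)^{-1/2}\,G(z)\,V(z)=-V(1/z)\qquad\text{for almost every }z\text{ with }|z|=t .\tag{20}$$

In particular, $V$ is a nonzero function in the Hardy space $H^2$ of the disc of radius $1/t$. For such a function, the mean $\mathfrak m_s(V)$ of $\log|V|$ over $|z|=s$ is finite and nondecreasing for $s\in(0,1/t]$. Since $\mathfrak m_t(1-z^2)=0$, equation (20) gives
$$\mathfrak m_t(G)=\mathfrak m_{1/t}(V)-\mathfrak m_t(V)\ge0 .$$
By (17) and Jensen's inequality,
$$\ell\ \ge\ \frac1{2\pi}\int_0^{2\pi}|G(te^{i\theta})|^2\,d\theta\ \ge\ e^{2\mathfrak m_t(G)}\ \ge\ 1 .$$

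*Step 5: The distribution of the atoms.* The zeros of $e_m$, divided by $\sqrt m$, are known to be asymptotically distributed according to the semicircle law on $[-2,2]$. Let $w(z)$ be the integral of $(z-x)^{-1}$ under this law. By (3),
$$\frac{e_{a-1}(\sqrt m\,z)}{e_a(\sqrt m\,z)}=\frac1{\sqrt{am}}\sum_{\xi:\,e_a(\xi)=0}\frac1{z-\xi/\sqrt m}.$$
For $\operatorname{Im}z>1$ and $1\le a\le m$, this ratio has modulus at most $1$. It tends to $w(z)$ when $m-a$ is fixed. Together with $v_b=O(t^{b/2})$, this gives
$$\frac{\Pi(\sqrt m\,z)}{e_m(\sqrt m\,z)}\to V(w(z))$$
locally uniformly on $\operatorname{Im}z>1$.

The limit is analytic and not identically zero. Outside a discrete set, the logarithmic derivative of the left side thus stays bounded. Dividing it by $m$ shows that
$$\frac1m\sum_{\xi:\,\Pi(\xi)=0}\frac1{z-\xi/\sqrt m}\to w(z).$$
The degree of $\Pi$ is $m-O(1)$ because $V\ne0$. Convergence of Stieltjes transforms now gives the semicircle law along our subsequence. The argument can be started from any subsequence, so the convergence holds along the original sequence. ∎

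*Proof of Theorem 5.* (a) By Lemma 4, there are $\eta=\eta_n\to0$ such that $\Psi_\eta(P)\ge(1-\eta)\varepsilon^2$ for all $P\in\mathcal P_{m_n}$ and all large $n$, where $\varepsilon=\varepsilon_{m_n}$. Let
$$\mathcal S=\{s\in L^2(Q_Y):\ \|s\|\le1,\ |s|\le\eta/\varepsilon\}.$$
We use clipped likelihood ratios, in the spirit of [10]. Given $P\in\mathcal P_{m_n}$, let $\bar r$ be $r_P$ clipped to $[-\eta,\eta]$. Then $\langle r_P,\bar r\rangle=\Psi_\eta(P)\ge\|\bar r\|^2$. The function $s=\bar r/\max(\varepsilon,\|\bar r\|)$ therefore lies in $\mathcal S$ and satisfies
$$\langle r_P,s\rangle\ge\min\Big(\Psi_\eta(P)/\varepsilon,\ \sqrt{\Psi_\eta(P)}\Big)\ge(1-\eta)\varepsilon .$$

Let $\mathcal X_j$ be the set of levels used in coordinate $j$. The distributions on $\mathcal X_j$ form a simplex, and $\mathcal S$ is convex and weakly compact. By the minimax theorem, a single $s\in\mathcal S$ satisfies the last inequality for all of these distributions. Subtracting its $Q_Y$-mean gives a function $s_j$ with
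$$\int s_j\,dQ_Y=0,\qquad\|s_j\|\le1,\qquad|s_j|\le\frac{2\eta}\varepsilon,\qquad\int s_j(y)K(x,dy)\ge(1-\eta)\varepsilon\quad(x\in\mathcal X_j).$$

Put $W_j=s_j(Y_j)/\sqrt n$. Then $|W_j|\le b_n$ for a sequence $b_n\to0$. Fix $\zeta>0$ and consider the event
$$\mathcal T=\Big\{\sum_jW_j\ge\nu/2\Big\}\cup\Big\{\sum_jW_j^2\ge1+\zeta\Big\}.$$
Under any product law, if $v=\sum_j\mathbb EW_j^2$, then $\sum_jW_j^2$ has variance at most $b_n^2v$.

Under $Q_{Y^n}$, the $W_j$ are centered and $v\le1$. Chebyshev's inequality and the central limit theorem for uniformly small summands give $Q_{Y^n}(\mathcal T)\le\Phi(-\nu/2)+o(1)$.

Now condition on a codeword. If $v\ge1+2\zeta$, the second event in $\mathcal T$ fails with probability at most $b_n^2(1+2\zeta)/\zeta^2$. If $v<1+2\zeta$, then $\sum_jW_j$ has mean at least $\nu-o(1)$ and variance at most $1+2\zeta$. In both cases, $\mathcal T$ has conditional probability at least $\Phi\big(\nu/(2\sqrt{1+2\zeta})\big)-o(1)$, uniformly over the codewords. Averaging over the codebook and letting $\zeta\to0$ proves (a).

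(b) This is the usual volume argument. Fix $0<\zeta<\min(1,C-R)$. Let $\mathcal B$ be the union of the balls of radius $\sqrt{n(1+\zeta)}$ around the codewords, so that $P_{Y^n|\mathcal C}(\mathcal B)\to1$. Each ball has volume at most $(2\pi)^{n/2}e^{n(1+\zeta)/2}$.

The set $\{|y^n|^2\ge n(1+S)(1-\zeta)\}$ has $Q_{Y^n}$-probability $1-o(1)$. On it, the target density is at most $(2\pi)^{-n/2}e^{-nC-n(1-\zeta)/2}$. Hence $Q_{Y^n}(\mathcal B)\le Me^{-n(C-\zeta)}+o(1)\to0$. ∎

*Proof of Theorem 2.* Write $D(PK\|Q_Y)=\int\phi(r_P)\,dQ_Y$ with $\phi(r)=(1+r)\log(1+r)-r$. Taylor's formula on $[-\eta,\eta]$ and convexity outside this interval give
$$\phi(r)\ge\frac{\min(r^2,\eta|r|)}{2(1+\eta)} .$$
Thus $D(PK\|Q_Y)\ge\Psi_\eta(P)/(2(1+\eta))$, and clearly $\chi^2(PK\|Q_Y)\ge\Psi_\eta(P)$. Part (b) now follows from Lemma 4, applied along subsequences. Letting $\eta\to0$ in the same bounds and using (1) shows that each of the first three quantities in (a) is at least $(1-o(1))\,\varepsilon_m^2/2$.

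For the upper bounds, take the inputs of Theorem 3. We have $\phi(r)\le r^2$ for all $r\ge-1$, and $\phi(r)\sim r^2/2$ as $r\to0$. So (11) gives $D(P_mK\|Q_Y)\sim\varepsilon_m^2/2$ and $\chi^2(P_mK\|Q_Y)\sim\varepsilon_m^2$. These inputs have second moment $S$, so (1) also gives $C-C_m\le(1+o(1))\,\varepsilon_m^2/2$. ∎
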